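# Non-Rectangular Robust MDPs Are Tractable to Second Order, and No Further

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately robust Markov decision processes (MDPs) can be solved in polynomial time when the worst case does not decompose over states. This covers two NP-hard problems: planning under a non-rectangular ambiguity set, and minimizing the worst-case regret against a baseline policy. Let $\Delta$ be the squared Hellinger radius of the ambiguity set, accumulated along a trajectory. The standard relaxations can lose order $\sqrt\Delta$, which is as much as ignoring the ambiguity. We obtain three results. (1) One convex program yields a Markov policy within $O(\Delta)$ of the best history-dependent policy. The constant is universal, and the ambiguity set is accessed only through linear optimization. (2) Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm improves this order. (3) For policy improvement under unobserved confounding, with sensitivity parameter $\Gamma$ and horizon $H$, the best polynomial-time error is $\Theta(\min\{1,(\Gamma-1)^2H\})$, and a linear program attains it. Our method uses the one-step bias correction of semi-parametric statistics as a computational device.

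## 1 Introduction

Robust MDPs protect a policy against errors in the transition kernel, such as sampling noise or unobserved confounding. They can be solved by dynamic programming when the ambiguity set is *rectangular*, meaning that nature chooses the transitions of each state separately (Iyengar, 2005; Nilim & El Ghaoui, 2005).

Two basic tasks lack this structure. First, confidence regions and shared parameters couple the states, and the resulting problem is strongly NP-hard (Wiesemann et al., 2013). Second, safe policy improvement compares a candidate and a baseline under the *same* unknown kernel. This is NP-hard even for rectangular sets (Petrik et al., 2016). These results rule out exact solutions, but they leave a question open: *how close to optimal can a polynomial-time algorithm get?*

In this paper, we answer the question up to a universal constant, as a function of the size of the ambiguity set.

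Our starting point is the work of Hess et al. (2026) on single-stage policy learning under confounding. They replace a minimax problem by a minimization, using a closed form for the worst case. They then remove the first-order error of the plug-in estimate with an influence function. In our problem the exact worst case is intractable, so we apply the two steps in the opposite order. We first add the one-step correction to the nominal value, evaluating it at *nature's kernel* rather than at an empirical distribution. The corrected value is affine in the kernel, so its worst case is a linear optimization problem, often with a closed form. Finally, we show that the value function inside the correction can be frozen, which makes the problem convex in the occupancy measure.

Our **contributions** are as follows.

- (i) We give a polynomial-time method with second-order error for arbitrary ambiguity sets, with or without a baseline (Theorems 4.3 and 4.7).
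- (ii) We prove a matching hardness result (Theorem 4.5).
- (iii) As a by-product, we close the gap left by Kausik et al. (2024) for the error of off-policy evaluation under memoryless confounding (Corollary 5.3).

## 2 Related work

| Method | Coupled sets | Baseline regret | Polynomial time | Error |
|---|:-:|:-:|:-:|---|
| Rectangular hull (Wiesemann et al., 2013) | ✓ | ✗ | ✓ | can be of order $\sqrt\Delta$ |
| Separate bounds for policy and baseline | ✗ | ✓ | ✓ | can be of order $\sqrt\Delta$ |
| Langevin evaluation (Li et al., 2023) | ✓ | ✗ | ✗ | arbitrarily small |
| Gradient evaluation (Li et al., 2023) | ✓ | ✗ | ✓ | proportional to non-rectangularity |
| This paper | ✓ | ✓ | ✓ | $O(\Delta)$, optimal unless $\mathsf P=\mathsf{NP}$ |

**Non-rectangular robust MDPs:** Exact methods exist for special couplings (Mannor et al., 2016; Goyal & Grand-Clément, 2023; Kumar et al., 2025) and for uncertain costs (McMahan et al., 2003; Gadot et al., 2024). For general convex sets, the closest work is Li et al. (2023). Their efficient method has an error bound that scales with the discrepancy between the set and its rectangular hull. For a set of fixed shape, this discrepancy is generally of *first* order in the radius.

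**Safe policy improvement:** Petrik et al. (2016) introduced robust baseline regret, together with a heuristic that is exact when the baseline's transitions are known. Laroche et al. (2019) obtain approximate safety by following the baseline where data are scarce. Neither work gives a general second-order guarantee relative to the optimal robust regret.

**Unobserved confounding:** The marginal sensitivity model (MSM; Tan, 2006) has closed-form worst cases (Dorn & Guo, 2023). It has been used for single-stage policy learning by Kallus & Zhou (2018) and Hess et al. (2026). The regret bound of the latter subtracts separate bounds for the two policies. Bruns-Smith & Zhou (2023) and Bennett et al. (2024) treat the value of a policy in rectangular sequential versions of the MSM. Kausik et al. (2024) also tie the kernel across time, which leads to a non-convex program.

**Techniques:** Perturbation series for Markov chains go back to Schweitzer (1968). Delage & Mannor (2010) and Lam (2016) use expansions to study model uncertainty. We also use the total-variance argument of Azar et al. (2013), cost shaping (Ng et al., 1999), online learning for robust optimization (Ben-Tal et al., 2015), and the bilinear encoding of Max-Cut from Alon & Naor (2006).

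**Research gap:** We know of no earlier polynomial-time method with a second-order guarantee for either problem, and of no earlier hardness result that is tight in the size of the ambiguity set.

## 3 Problem setup

**Model:** We have a finite state space $\mathcal S$, finite action sets $\mathcal A(s)$ of size at most $A$, an initial distribution $\nu$, and costs $c(s,a)\in[0,1/H]$. We treat two settings together.

- *Discounted:* the discount factor is $\gamma=1-1/H$.
- *Episodic:* $\gamma=1$, the states form $H$ layers, and the process stops after the last layer. Kernels are zero on that layer.

Policies may be randomized and history-dependent. A *Markov* policy depends only on the current state. The value of $\pi$ under a kernel $P$ is
$$J(\pi,P)=\mathbb E_{\pi,P}\sum_{t\ge0}\gamma^tc(s_t,a_t)\in[0,1].$$
Lower values are better. We write $(Pu)(s,a)=\sum_{s'}P(s'\mid s,a)u(s')$.

**Objective:** Let $\mathcal U$ be any nonempty compact set of kernels, let $\pi_0$ be a Markov baseline, and let $\theta\in\{0,1\}$. Define
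$$R(\pi)=\max_{P\in\mathcal U}\{J(\pi,P)-\theta J(\pi_0,P)\},\qquad R^*=\inf_\pi R(\pi).\tag{1}$$
For $\theta=0$ this is the robust MDP problem. For $\theta=1$ it is robust baseline regret.

**Radius:** Fix a nominal kernel $\bar P$ and let
$$h_P^2(s,a)=\sum_{s'}\Big(\sqrt{P(s'\mid s,a)}-\sqrt{\bar P(s'\mid s,a)}\Big)^2 .$$
We measure the size of $\mathcal U$ by
$$\Delta=\max_{P\in\mathcal U}\ \max_{\pi,\,s}\ \mathbb E_{\pi,\bar P}\Big[\sum_t\gamma^th_P^2(s_t,a_t)\Bigm| s_0=s\Big].\tag{2}$$
Since $h_P^2$ is convex in $P$, the set $\operatorname{conv}\mathcal U$ has the same $\Delta$.

**Examples:** Squared Hellinger distance is at most the $\chi^2$-divergence, which gives the following bounds.

- A *$\Gamma$-band* consists of all kernels with $\alpha(s,a)\bar P\le P\le\beta(s,a)\bar P$, where $\Gamma^{-1}\le\alpha\le1\le\beta\le\Gamma$. Here $\Delta\le(\Gamma-1)^2H$. Bands include the model of Bennett et al. (2024). They also arise from the MSM with memoryless confounders, where $\alpha=e+(1-e)/\Gamma$ and $\beta=e+(1-e)\Gamma$ for the nominal propensity $e$ (Bruns-Smith & Zhou, 2023).
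- A *confidence ellipsoid* consists of all kernels with $\sum_{s,a}n(s,a)\,\chi^2(P(\cdot\mid s,a)\,\|\,\bar P(\cdot\mid s,a))\le\rho$, where $n(s,a)>0$ are sample counts. Here $\Delta\le H\rho/\min n(s,a)$.

**Nominal quantities:** We write $V^\pi$, $V^*$ and $d^\pi$ for the value function, the optimal value function and the occupancy measure under $\bar P$. The occupancy measures form the polytope
$$\mathcal D=\Big\{d\ge0:\ \sum_ad(s',a)=\nu(s')+\gamma\sum_{s,a}d(s,a)\bar P(s'\mid s,a)\ \ \forall s'\Big\}.$$
Each $d\in\mathcal D$ is the occupancy measure of the Markov policy $\pi_d(a\mid s)\propto d(s,a)$.

## 4 Second-order optimization and its limits

We first bound the error of the one-step correction (Section 4.1) and turn it into a convex program (Section 4.2). We then prove the matching hardness result (Section 4.3) and give an extension to rarely visited states (Section 4.4).

### 4.1 One-step correction of the nominal value

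Let $L(\pi,P)$ be the first-order Taylor expansion of $P\mapsto J(\pi,P)$ at $\bar P$. For a Markov policy,
$$L(\pi,P)=\big\langle d^\pi,\ c+\gamma(P-\bar P)V^\pi\big\rangle.\tag{3}$$
This is the plug-in value plus the influence function of the value, integrated against $P$.

**Proposition 4.1.** *Let $\Delta\le1/144$. For every policy $\pi$ and every $P\in\operatorname{conv}\mathcal U$,*
$$|J(\pi,P)-J(\pi,\bar P)|\le4\sqrt\Delta,\qquad|J(\pi,P)-L(\pi,P)|\le12\Delta .$$

*Proof.* See Supplement A.1.

This makes nature's problem linear. The policy's problem is still non-convex, because (3) multiplies $d^\pi$ by $V^\pi$.

### 4.2 A convex program with second-order error

We replace $V^\pi$ by $V^*$ and define
$$\tilde J(d,P)=\big\langle d,\ c+\gamma(P-\bar P)V^*\big\rangle,\qquad\hat R(d)=\max_{P\in\mathcal U}\big\{\tilde J(d,P)-\theta L(\pi_0,P)\big\}.\tag{4}$$
The function $\hat R$ is convex. One linear maximization over $\mathcal U$ gives its value and a subgradient, so the ellipsoid method minimizes it in polynomial time. If $\mathcal U$ is a polytope or a finite list, the minimization is a linear program. In our two examples, the inner maximum has a closed form.

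**Proposition 4.2.** *Let $Z_{s,a}(s')=d(s,a)V^*(s')-\theta d^{\pi_0}(s,a)V^{\pi_0}(s')$, and take expectations over $s'\sim\bar P(\cdot\mid s,a)$. For a band,*
$$\hat R(d)=\langle d-\theta d^{\pi_0},c\rangle+\gamma\sum_{s,a}\min_{q}\ \mathbb E\big[(\beta-1)(Z_{s,a}-q)_++(1-\alpha)(q-Z_{s,a})_+\big].$$
*For an ellipsoid such that $\rho\le n(s,a)\bar P(s'\mid s,a)$ whenever $\bar P(s'\mid s,a)>0$,*
$$\hat R(d)=\langle d-\theta d^{\pi_0},c\rangle+\gamma\Big(\rho\sum_{s,a}\frac{\operatorname{Var}(Z_{s,a})}{n(s,a)}\Big)^{1/2}.$$

*Proof.* See Supplement A.2.

Under the MSM, the optimal $q$ is the $\Gamma/(1+\Gamma)$-quantile. The first formula is therefore the closed form used by Hess et al. (2026), applied to the *difference* of two influence functions. Uncertainty shared by the candidate and the baseline cancels inside $Z_{s,a}$.

For a general policy, freezing the value function causes a first-order error. Our main theorem shows that this does not happen at the minimizer.

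**Theorem 4.3.** *Let $\Delta\le1/144$, $\zeta\ge0$ and $\nu_{\min}=\min_s\nu(s)>0$. Suppose $\hat d\in\mathcal D$ satisfies $\hat R(\hat d)\le\min_{\mathcal D}\hat R+\zeta\nu_{\min}$, and let $\hat\pi=\pi_{\hat d}$. Then*
$$R(\hat\pi)\le\hat R(\hat d)+84\Delta+\zeta\qquad\text{and}\qquad R^*\ge\min_{\mathcal D}\hat R-92\Delta .$$
*In particular,*
$$R(\hat\pi)\le R^*+176\Delta+2\zeta.\tag{5}$$

*Proof.* See Supplement A.3.

Inequality (5) also holds for $\Delta>1/144$, since $R(\pi)-R^*\le1$ for every $\pi$. The assumption $\nu_{\min}>0$ is harmless, because Step 1 below changes each $R(\pi)$ by at most $2\zeta$.

> **Algorithm 1: Second-order robust planning**
>
> **Input:** the nominal MDP, $\mathcal U$, $\pi_0$, $\theta$, and a tolerance $\zeta\in(0,1)$.
>
> 1. Replace $\nu$ by $(1-\zeta)\nu+\zeta\,\mathrm{Unif}(\mathcal S)$.
> 2. Compute $V^*$, $V^{\pi_0}$ and $d^{\pi_0}$ under $\bar P$.
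> 3. Minimize $\hat R$ over $\mathcal D$ to accuracy $\zeta^2/|\mathcal S|$, obtaining $\hat d$.
>
> **Return:** $\pi_{\hat d}$.

Algorithm 1 has error at most $176\Delta+6\zeta$. Its running time is polynomial in the input size and $\log(1/\zeta)$, and it does not need to know $\Delta$. If a bound on $\Delta$ is known, we can also guarantee that no harm is done.

**Corollary 4.4.** *In Theorem 4.3, let $\theta=1$ and $\Delta\le\bar\Delta\le1/144$. Deploy $\hat\pi$ if $B:=\hat R(\hat d)+84\bar\Delta+\zeta\le0$, and deploy $\pi_0$ otherwise. The deployed policy has robust regret at most $\min\{0,\ R^*+176\bar\Delta+2\zeta\}$.*

*Proof.* Its robust regret is at most $\min\{0,B\}$, and Theorem 4.3 gives $B\le R^*+176\bar\Delta+2\zeta$. ∎

### 4.3 Hardness beyond second order

Below, an algorithm may return its policy in any form that allows the initial action probabilities to be computed in polynomial time.

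**Theorem 4.5.** *Fix any integer $H\ge10$, any rational $\Gamma>1$, and either the discounted or the episodic setting. Let $\mu=\min\{1,(\Gamma-1)^2H\}$. It is NP-hard to find a policy with $R(\pi)\le R^*+10^{-7}\mu$, and it is NP-hard to approximate $R^*$ within $10^{-7}\mu$. This holds in each of the following cases:*

*(a) $\theta=1$ and $\mathcal U$ is a $\Gamma$-band;*

*(b) $\theta=0$ and $\mathcal U$ is a $\Gamma$-band in which some pairs of transition probabilities are constrained to be equal.*

*Proof.* See Supplement A.4.

These instances have $\Delta\le(\Gamma-1)^2H$. Hence the order $\Delta$ in (5) cannot be improved, at any scale or any horizon $H\ge10$. Combining the two theorems gives the following.

**Corollary 4.6.** *Assume $\mathsf P\ne\mathsf{NP}$. For both problems in (1), the best worst-case error achievable in polynomial time is $\Theta(\min\{1,\Delta\})$. For baseline regret over $\Gamma$-bands with $H\ge10$, it is $\Theta(\min\{1,(\Gamma-1)^2H\})$.*

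### 4.4 Extension to rarely visited states

Definition (2) maximizes over the starting state, so one poorly known state can make $\Delta$ large. Let $\Delta_\nu\le\Delta$ be defined as in (2), but with $s_0\sim\nu$. For an ellipsoid, $\Delta_\nu\le\rho\max_{\pi,s,a}d^\pi(s,a)/n(s,a)$, which depends on coverage rather than on the smallest count. A mixture of policies achieves this smaller radius.

**Theorem 4.7.** *Let $\zeta>0$ and $N=\lceil8H^2|\mathcal S|^2A/\zeta^2\rceil$. With $O(N)$ ordinary MDP computations and $N$ Euclidean projections onto $\operatorname{conv}\mathcal U$, one can find deterministic Markov policies $\pi_1,\dots,\pi_N$ with the following property. The policy that draws one of them uniformly at the start and then follows it satisfies*
$$R\le R^*+1056\,\Delta_\nu+\zeta.$$

*Proof.* See Supplement A.5.

## 5 Comparisons and consequences

**Standard approaches:** The usual polynomial-time methods have first-order error.

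**Proposition 5.1.** *For every $H\ge10$, each of the following methods loses at least $\sqrt\Delta/50$ on instances with arbitrarily small $\Delta>0$:*

*(a) optimizing under $\bar P$;*

*(b) optimizing against the $s$-rectangular or $(s,a)$-rectangular hull of $\mathcal U$;*

*(c) minimizing $\max_PJ(\pi,P)-\min_PJ(\pi_0,P)$, with or without a fallback to $\pi_0$.*

*Proof.* See Supplement A.6.

**Regret against an oracle:** It matters that the baseline is fixed. Regret against the best policy for the true model is NP-hard already for uncertain costs (Xu & Mannor, 2009). For uncertain kernels, it is hard at first order.

**Proposition 5.2.** *With $H$, $\Gamma$ and $\mu$ as in Theorem 4.5, it is NP-hard to approximate $\inf_\pi\max_{P\in\mathcal U}\{J(\pi,P)-\min_{\pi'}J(\pi',P)\}$ within $10^{-4}\sqrt\mu$ for $\Gamma$-bands.*

*Proof.* See Supplement A.6.

**Off-policy evaluation:** Kausik et al. (2024) study evaluation from unlimited data under the MSM with memoryless confounders and rewards in $[0,1]$. For $\Gamma$ near one, they bound the unavoidable error between $\Omega((\Gamma-1)H)$ and $O((\Gamma-1)H^2)$. Neither bound is tight.

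**Corollary 5.3.** *For $H\ge10$, the minimax error in this setting, over all finite state spaces, is $\Theta(\min\{H,(\Gamma-1)H^{3/2}\})$.*

*Proof.* See Supplement A.6.

**Conclusion:** The first-order effect of coupled model uncertainty can be optimized in polynomial time, while the second-order effect is NP-hard to optimize. Our guarantees are additive and worst-case, and we have not optimized the constants. The hard instances are polytopes with state-dependent band widths, so particular families such as ellipsoids may allow smaller errors.

## Supplement A: Proofs

### A.1 One-step correction (Proposition 4.1)

Fix a policy $\pi$ and a kernel $P\in\operatorname{conv}\mathcal U$. Let $x$ range over all finite histories, including those of probability zero, and let $s$ be the last state of $x$. For a bounded function $r(x,a)$, define
$$(Gr)(x)=\mathbb E_{\pi,\bar P}\Big[\sum_{t\ge0}\gamma^tr(x_t,a_t)\Bigm|x_0=x\Big],\qquad\|r\|_\pi=\sup_x\,(G|r|)(x),$$
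$$(Kr)(x,a)=\gamma\sum_{s'}(P-\bar P)(s'\mid s,a)\,(Gr)(x,a,s').$$
Let $G_P$ be defined like $G$, with $P$ in place of $\bar P$. The continuation of $\pi$ after any history is itself a policy. Hence $\|c\|_\pi\le1$ and $\|h_P^2\|_\pi\le\Delta$.

**Lemma A.1.** *If $\Delta\le1/144$, then $\|Kr\|_\pi\le3\sqrt\Delta\,\|r\|_\pi$. Moreover, at every history,*
$$|G_Pr-Gr|\le4\sqrt\Delta\,\|r\|_\pi,\qquad|G_Pr-Gr-GKr|\le12\Delta\,\|r\|_\pi.\tag{6}$$

*Proof.* Put $k=\|r\|_\pi$ and $u=Gr$, so that $|u|\le k$. Let $\sigma^2(x,a)$ be the variance of $u(x,a,s')$ under $\bar P$. We have
$$P-\bar P=2\sqrt{\bar P}\,(\sqrt P-\sqrt{\bar P})+(\sqrt P-\sqrt{\bar P})^2.$$
Integrating $u-\bar Pu$ against this identity and applying Cauchy–Schwarz gives
$$|Kr|\le2\gamma h_P\sigma+2kh_P^2.\tag{7}$$

Next, write $\pi[\cdot]$ for the average over $a\sim\pi(\cdot\mid x)$. Since $u=\pi[r+\gamma\bar Pu]$, Jensen's inequality gives
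$$\pi[\gamma(\bar Pu)^2]\ge(\pi[\gamma\bar Pu])^2=(u-\pi[r])^2\ge u^2-2k\,\pi[|r|].$$
Therefore
$$\pi[\gamma\sigma^2]\le\pi[\gamma\bar P(u^2)]-u^2+2k\,\pi[|r|].$$
Summing along the nominal trajectory with weights $\gamma^t$, the first two terms telescope to $-u(x)^2$. Thus $G(\gamma\sigma^2)\le2k^2$. By (7) and Cauchy–Schwarz,
$$\|Kr\|_\pi\le2\sqrt{\Delta\cdot2k^2}+2k\Delta\le3\sqrt\Delta\,k,$$
where we used $2\sqrt2+1/6<3$.

Finally, let $W=G_Pr$ and $r'=r+\gamma(P-\bar P)W$. Then $W=\pi[r'+\gamma\bar PW]$. Hence $W=Gr'$ and $r'=r+Kr'$. Since $r'$ is bounded and $3\sqrt\Delta\le1/4$, we get $\|r'\|_\pi\le\frac43k$. Both bounds in (6) now follow from
$$W=Gr+GKr'=Gr+GKr+GK^2r'.\qquad∎$$

The operator $K$ is linear in $P-\bar P$, and $L(\pi,P)=\langle\nu,Gc+GKc\rangle$. Taking $r=c$ in (6) proves Proposition 4.1. ∎

### A.2 Closed forms (Proposition 4.2)

By (3) and (4),
$$\hat R(d)=\langle d-\theta d^{\pi_0},c\rangle+\gamma\max_{P\in\mathcal U}\sum_{s,a}\big((P-\bar P)Z_{s,a}\big)(s,a).$$

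For a band, the maximum separates over $(s,a)$. With $w=P/\bar P$ and any $q$,
$$(P-\bar P)Z=\mathbb E[(w-1)(Z-q)]\le\mathbb E[(\beta-1)(Z-q)_++(1-\alpha)(q-Z)_+].$$
If $\alpha=\beta$, both sides vanish. Otherwise, let $q$ be a $(\beta-1)/(\beta-\alpha)$-quantile of $Z$. Set $w=\beta$ above $q$ and $w=\alpha$ below $q$, and choose $w\in[\alpha,\beta]$ on $\{Z=q\}$ so that $\mathbb Ew=1$. This gives equality.

For an ellipsoid, Cauchy–Schwarz gives the upper bound. Equality holds when $P-\bar P$ is a suitable common multiple of $\bar P\,(Z_{s,a}-\mathbb EZ_{s,a})/n(s,a)$. This $P$ is nonnegative, because $(P-\bar P)^2\le\rho\bar P/n\le\bar P^2$ entrywise. ∎

### A.3 Second-order guarantee (Theorem 4.3)

Let $g=c+\gamma\bar PV^*-V^*\ge0$ be the nominal action gap, and let $b_P=\gamma(P-\bar P)V^*$.

**Step 1: the error from freezing.** Fix a policy $\pi$ and $P\in\operatorname{conv}\mathcal U$. Telescoping gives $G(c-g)=V^*$. It follows that $\|g\|_\pi\le1$ and $b_P=K(c-g)$. By Lemma A.1,
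$$\|b_P\|_\pi\le6\sqrt\Delta.\tag{8}$$
Since $g+b_P=c+\gamma PV^*-V^*$, telescoping under $P$ and under $\bar P$ gives
$$J(\pi,P)=\langle\nu,V^*+G_P(g+b_P)\rangle,\qquad\tilde J(d^\pi,P)=\langle\nu,V^*+G(g+b_P)\rangle.$$
By (6) and (8),
$$|J(\pi,P)-\tilde J(d^\pi,P)|\le4\sqrt\Delta\,\big(\|g\|_\pi+6\sqrt\Delta\big).\tag{9}$$

**Step 2: a saddle point.** The function $\Phi(d,P)=\tilde J(d,P)-\theta L(\pi_0,P)$ is affine in each argument. By the minimax theorem, there is $P^*\in\operatorname{conv}\mathcal U$ with
$$\min_{d\in\mathcal D}\Phi(d,P^*)=\min_{\mathcal D}\hat R.$$

**Step 3: the upper bound.** We have
$$\Phi(\hat d,P^*)\le\hat R(\hat d)\le\min_d\Phi(d,P^*)+\zeta\nu_{\min}.$$
Up to a constant, $\Phi(d,P^*)$ equals $\langle d,g+b_{P^*}\rangle$. So $\hat\pi$ is $\zeta\nu_{\min}$-optimal from $\nu$ in the ordinary MDP with kernel $\bar P$ and cost $g+b_{P^*}$. Suboptimality is nonnegative at every state, so $\hat\pi$ is $\zeta$-optimal from every state.

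A nominally optimal policy has $g=0$. By (8), its cost in this MDP is at most $6\sqrt\Delta$ from every state. Applying (8) also to $\hat\pi$ gives
$$\|g\|_{\hat\pi}\le12\sqrt\Delta+\zeta.$$
Now (9) yields $J(\hat\pi,P)\le\tilde J(\hat d,P)+72\Delta+\zeta$ for every $P\in\mathcal U$. Proposition 4.1 for $\pi_0$ adds at most $12\Delta$. This proves the first claim.

**Step 4: the lower bound.** Let $\pi$ be any policy. Apply Proposition 4.1, then the affinity of $L$ in $P$, and then Proposition 4.1 again:
$$\begin{aligned}R(\pi)&\ge\max_{P\in\mathcal U}\{L(\pi,P)-\theta L(\pi_0,P)\}-24\Delta\\&\ge L(\pi,P^*)-\theta L(\pi_0,P^*)-24\Delta\\&\ge J(\pi,P^*)-\theta L(\pi_0,P^*)-36\Delta.\end{aligned}$$
Let $\pi^\dagger$ be a Markov policy that is optimal under $P^*$ from every state. Applying (6) to $\pi^\dagger$ and to a nominally optimal policy gives $V^{\pi^\dagger}\le V^*+8\sqrt\Delta$. Equivalently, $\|g\|_{\pi^\dagger}\le8\sqrt\Delta$. By (9),
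$$J(\pi,P^*)\ge J(\pi^\dagger,P^*)\ge\tilde J(d^{\pi^\dagger},P^*)-56\Delta.$$
Hence $R(\pi)\ge\Phi(d^{\pi^\dagger},P^*)-92\Delta\ge\min_{\mathcal D}\hat R-92\Delta$. The two claims together give (5). ∎

### A.4 Hardness (Theorem 4.5)

**Amplifiers.** Given $\varepsilon\in(0,1)$, let $T$ be the largest odd integer with $2T+3\le H/2$ and $\varepsilon^2T\le1$. It exists because $H\ge10$. By maximality, either $T\ge H/18$ or $\varepsilon^2T\ge1/3$.

An *amplifier* has states $(j,i)$ for $0\le i\le j\le T$, which record $i$ heads in $j$ tosses. At each state with $j<T$, it tosses a coin with heads probability in $[\frac{1-\varepsilon}2,\frac{1+\varepsilon}2]$. At $j=T$, it takes its first exit if heads have the majority, and its second exit otherwise.

Couple all tosses to common uniform variables. This shows that the first exit has probability $(1+y)/2$ for some $y\in[-b,b]$, and that both endpoints are attainable, where
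$$b=2\Pr\big[\mathrm{Bin}(T,\tfrac{1+\varepsilon}2)>T/2\big]-1 .$$
We call $y$ the bias of the amplifier.

Write $T=2j+1$. We have $\binom{2j}j4^{-j}\ge(2T)^{-1/2}$. For $\varepsilon^2T\le1$, we also have $(1-\varepsilon^2)^j\ge1/2$. Hence, for fixed $T$,
$$\frac{db}{d\varepsilon}=T\binom{2j}j4^{-j}(1-\varepsilon^2)^j\ge\sqrt{T/8}.$$
Integrating from zero gives
$$b^2\ge\frac{\varepsilon^2T}8\ge\frac{\min\{1,\varepsilon^2H\}}{144}.\tag{10}$$

A nominally fair coin with $\alpha=1/\Gamma$ and $\beta=\Gamma$ has exactly the above range, with $\varepsilon=1-1/\Gamma\ge\frac12\min\{1,\Gamma-1\}$. For this choice, $b^2\ge\mu/576$. All transitions other than coin tosses have $\alpha=\beta=1$.

**Leaves.** A *leaf of value $z\in[0,1]$* charges $z/H$ at every remaining step. No other state has a cost. Each path crosses at most two amplifiers, and we insert deterministic steps so that every leaf is reached at time $\ell=2T+3$. The value of a policy is then $\kappa$ times the expected leaf value. Here $\kappa=\gamma^\ell$ in the discounted setting and $\kappa=1-\ell/H$ in the episodic setting. In both, $\kappa\ge1/2$.

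**Max-Cut.** For a graph, let $m\in[1/2,1]$ be the largest fraction of edges in a cut. It is NP-hard to approximate $m$ within any constant factor better than $16/17$ (Håstad, 2001). In particular, it is NP-hard to estimate $m$ within $1/100$.

**Case (a).** Create an amplifier for each vertex $v$, with bias $y_v$ and exits to leaves of values 1 and 0. Create an amplifier for each edge $e=(u,v)$, with bias $x_e$ and exits to the amplifiers of $u$ and $v$. Fix a threshold $t\in[0,1]$. Only the initial state offers a choice of actions.

- Action 1 leads with probability $\frac12$ to a leaf of value $\frac12$. Otherwise it leads to the amplifier of a uniform edge.
- Action 0, the baseline, leads with probability $\frac12$ to a leaf of value $\frac12+\frac{tb^2}2$. Otherwise it leads to the amplifier of a uniform endpoint of a uniform edge.

In the second branch, the expected leaf value under action 0 is $\frac12+\frac14\mathbb E_e(y_u+y_v)$. Under action 1, it has the additional term $\frac14\mathbb E_e[x_e(y_u-y_v)]$. Hence
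$$J(1,P)-J(0,P)=\frac\kappa8\Big(\mathbb E_e[x_e(y_u-y_v)]-2tb^2\Big).$$
Nature chooses the biases independently. The bilinear form is maximized at $x_e,y_v\in\{\pm b\}$, and its maximum is $2b^2m$. A policy that takes action 1 with probability $p$ therefore has
$$R=p\,\kappa b^2(m-t)/4.$$

**Case (b).** Add a second copy of the construction in which every leaf value $z$ is replaced by $1-z$. Constrain corresponding coins in the two copies to be equal. The new action 1 behaves with probability $\frac12$ like action 1 of the first copy, and otherwise like action 0 of the second copy. The new action 0 leads to a leaf of value $\frac12$. Then
$$R=\kappa/2+p\,\kappa b^2(m-t)/8.$$

**The reduction.** In both cases, $R=R_0+pk(m-t)$ with known $R_0$ and known $k\ge\mu/9216$. Note that $10^{-7}\mu<k/400$.

For $t=1$ we have $R^*=R_0+k(m-1)$. An approximation of $R^*$ within $k/400$ therefore gives $m$ within $1/400$.

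Now consider a policy with error below $k/400$. It must have $p<1/2$ if $t\le m-1/200$, and $p>1/2$ if $t\ge m+1/200$. Run the algorithm for every multiple $t$ of $1/200$ in $[0,1]$. The largest $t$ with $p<1/2$ is within $1/100$ of $m$. All instances have size polynomial in the size of the graph. ∎

### A.5 Rarely visited states (Theorem 4.7)

**Lemma A.2.** *For every policy $\pi$ and every $P\in\operatorname{conv}\mathcal U$, we have $|J(\pi,P)-L(\pi,P)|\le176\Delta_\nu$.*

*Proof.* Draw an independent time $\tau$ with $\Pr(\tau=n)=\gamma^n/H$, where $n<H$ in the episodic setting. Episodes that end early are extended by a cost-free absorbing state. Then $J(\pi,P)=\mathbb E_{\pi,P}f$ for $f=Hc(s_\tau,a_\tau)\in[0,1]$.

Condition on $\tau=n$, and write $\bar{\mathbb E}$ for the nominal expectation. Let $u_t$ be the nominal expectation of $f$ given the history up to $s_t$. Put $D=\bar{\mathbb E}\sum_{t<n}h_P^2(s_t,a_t)$. The average of $D$ over $\tau$ is at most $\Delta_\nu$, so it suffices to show
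$$\Big|\mathbb E_{\pi,P}f-\bar{\mathbb E}f-\sum_{t=1}^n\bar{\mathbb E}\big[(P-\bar P)u_t\big]\Big|\le176D.\tag{11}$$

*Truncation.* For each $(s,a)$, let $\eta=\sum_{s'}(P-2\bar P)_+$, and define the kernel
$$P'=\min(P,2\bar P)+\eta\bar P=(1+\xi)\bar P.$$
The total variation distance between $P$ and $P'$ is at most $\eta$. For $z\ge0$,
$$z^2-2\le2(z-1)^2,\qquad|\min(z^2,2)-1|\le(1+\sqrt2)|z-1|.$$
These inequalities give $\eta\le2h_P^2$ and $\bar P\xi^2\le6h_P^2$.

Let $\xi_t$ be the value of $\xi$ on the $t$-th transition. Under the nominal law, the $\xi_t$ are martingale differences with $v:=\bar{\mathbb E}\sum_{t\le n}\xi_t^2\le6D$. The sum in (11) differs from $\bar{\mathbb E}[f\sum_t\xi_t]$ by at most $2D$.

*Stopping.* Let $Y_t=\prod_{j\le t}(1+\xi_j)$. Let $\sigma$ be the first $t$ with $|Y_t-1|\ge1/2$, or $\infty$ if there is none, and put $Y=Y_{\sigma\wedge n}$. Since $Y_{t-1}\le3/2$ for $t\le\sigma$,
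$$\bar{\mathbb E}(Y-1)^2\le9v/4.$$
On $\{\sigma\le n\}$, we have $1\le4(Y-1)^2$ and $Y\le6(Y-1)^2$. This event therefore has nominal probability at most $9v$. Under the law with density $Y$, it has probability at most $13.5v$.

The law with density $Y$ uses $P'$ up to step $\sigma$ and $\bar P$ afterwards. Coupling it step by step with the law under $P$ gives
$$|\mathbb E_{\pi,P}f-\bar{\mathbb E}[Yf]|\le\tfrac32\cdot2D+13.5v.$$

*Remainder.* We have
$$Y-1-\sum_{t\le n}\xi_t=M-\sum_{\sigma<t\le n}\xi_t,\qquad M=\sum_{t\le\sigma\wedge n}(Y_{t-1}-1)\xi_t.$$
By Cauchy–Schwarz, the sum over $t>\sigma$ has $L^1$ norm at most $\sqrt{9v}\sqrt v=3v$.

To bound $M$, let $W_t=\max_{j<t}|Y_{j\wedge\sigma}-1|$, and define the martingale
$$X_t=\sum_{j\le t\wedge\sigma}\frac{Y_{j-1}-1}{W_j}\,\xi_j,$$
with $0/0=0$. Then $M=\sum_tW_t(X_t-X_{t-1})$. Since $W_t$ is nondecreasing, summation by parts gives $|M|\le2W_n\max_t|X_t|$. Doob's inequality gives $\|W_n\|_2\le3\sqrt v$ and $\|\max_t|X_t|\|_2\le2\sqrt v$. Thus $\bar{\mathbb E}|M|\le12v$.

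The errors add up to $5D+28.5v\le176D$, which proves (11). ∎

*Proof of Theorem 4.7.* Start from any $P_1\in\mathcal U$. In round $k$, let $\pi_k$ be an optimal deterministic Markov policy for $P_k$. Obtain $P_{k+1}\in\operatorname{conv}\mathcal U$ by a projected gradient ascent step on the affine function
$$\phi_k(P)=L(\pi_k,P)-\theta L(\pi_0,P).$$
By (3), the gradients have norm at most $B_1=2H\sqrt{|\mathcal S|}$. The feasible set has diameter at most $B_2=\sqrt{2|\mathcal S|A}$. With step size $B_2/(B_1\sqrt N)$, online gradient ascent (Zinkevich, 2003) guarantees
$$\max_P\frac1N\sum_k\phi_k(P)\le\frac1N\sum_k\phi_k(P_k)+\frac{B_1B_2}{\sqrt N},$$
and the last term is at most $\zeta$.

Put $\delta=176\Delta_\nu$. By Lemma A.2, the objective $R$ of the mixture exceeds the left-hand side by at most $2\delta$. For any policy $\pi$, optimality of $\pi_k$ and Lemma A.2 give
$$\phi_k(P_k)\le L(\pi,P_k)-\theta L(\pi_0,P_k)+2\delta\le R(\pi)+4\delta.$$
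The second inequality uses that $L$ is affine and $P_k\in\operatorname{conv}\mathcal U$. The total error is $6\delta+\zeta$. ∎

### A.6 Comparisons and consequences (Section 5)

We use the amplifiers and leaves of Supplement A.4. Unless stated otherwise, an amplifier exits to leaves of values 1 and 0.

*Proof of Proposition 5.1.* Every path below crosses at most one amplifier. Hence $\Delta\le\varepsilon^2T\le8b^2$, and it suffices to exhibit a loss of $\kappa b/8\ge\sqrt\Delta/50$.

(a) Let $\theta=0$. Action 0 leads to a leaf of value $\frac12+\frac b4$, and action 1 leads to an amplifier. The nominal method picks action 1 and loses $\kappa b/4$.

(b) Keep action 0. Action 1 now leads with equal probability to two amplifiers with tied coins and opposite leaves. Its value is $\kappa/2$ throughout $\mathcal U$. Its worst value over either hull is $\kappa(1+b)/2$. The hull method therefore picks action 0 and loses $\kappa b/4$.

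(c) Let $\theta=1$, with action 0 as the baseline. Actions 0 and 1 lead with probability $\frac12$ to the same amplifier. Otherwise they lead to leaves of values $\frac12$ and $\frac12-\frac b4$, respectively. Action 2 leads to a leaf of value $\frac12$. The three worst-case values are $\kappa(\frac12+\frac b4)$, $\kappa(\frac12+\frac b8)$ and $\kappa/2$. The method therefore returns action 2 or the baseline, both of which have $R\ge0$. Action 1 has $R=-\kappa b/8$. ∎

*Proof of Proposition 5.2.* Draw a uniform edge, and let the policy choose which endpoint's amplifier to enter. Average the regret of any policy over the bias vectors $y$ and $-y$. The result is $\kappa\,\mathbb E_e|y_u-y_v|/4$. The policy that chooses uniformly has exactly this regret at $y$. The minimax regret is therefore $\kappa bm/2$. Since $\kappa b/200\ge\sqrt\mu/9600$, an approximation within $10^{-4}\sqrt\mu$ gives $m$ within $1/100$. ∎

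*Proof of Corollary 5.3.* Under memoryless confounding, the interventional kernel lies in the $\Gamma$-band around the observed kernel (Bruns-Smith & Zhou, 2023, Proposition 3). By Proposition 4.1, the nominal value has normalized error at most $\min\{1,12\sqrt\Delta\}$, which is trivially true for $\Delta>1/144$. Multiplying by $H$ and using $\Delta\le(\Gamma-1)^2H$ gives the upper bound.

For the lower bound, use one amplifier with $\varepsilon=(\Gamma-1)/(\Gamma+1)\ge\frac13\min\{1,\Gamma-1\}$ and actions $a\in\{\pm1\}$. Consider two models.

- In the first, a fresh fair confounder $U\in\{\pm1\}$ is drawn at each step. The logged action is $a$ with probability $(1+\varepsilon aU)/2$, and the coin shows heads exactly when $a=U$.
- In the second, the logged action is uniform, and the coin independently shows heads with probability $(1+\varepsilon)/2$.

Both models satisfy the MSM, and they generate the same observed law. Under any policy that does not observe $U$, the coins are fair in the first model and have bias $\varepsilon$ in the second. The unnormalized values differ by $H\kappa b/2$. Every estimator therefore has expected error at least $Hb/8$ in one of the two models, and (10) gives the claimed order. ∎
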